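# SHARP DIMENSION-FREE COMPLEXITY OF LIPSCHITZ DEMICONTRACTIVE FIXED POINT PROBLEMS IN HADAMARD MANIFOLDS NEAR THE CRITICAL CONSTANT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitz, $k$-demicontractive self-mapping of a closed convex set in a Hadamard manifold, where $L>1$, $k\ge0$ and $\tau:=\frac{L+1}{L-1}-k>0$. From $O(\tau^{-1/2})$ evaluations of $T$ we construct a quasinonexpansive mapping with the same fixed points. Started within distance $D$ of a fixed point, its iterates reach residual $\varepsilon$ after $O(D^2/(\tau\varepsilon^2))$ evaluations. The constants depend only on $L$. For small $\tau$ and $\varepsilon/D$ we prove a matching lower bound for all randomized algorithms in Euclidean spaces of high dimension. In Euclidean spaces we also determine the exact number of evaluations that a deterministic Fejér monotone step requires. The results apply to common solutions of minimization and fixed point problems, and to equations with a weak Minty solution.

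**Keywords.** Demicontractive mapping; Fejér monotone; Hadamard manifold; Oracle complexity; Weak Minty condition.

## 1. Introduction

In 1977, Hicks and Kubicek [10] and Măruşter [13] studied mappings $T:C\to C$ whose fixed points $p$ satisfy

$$d^2(Tx,p)\le d^2(x,p)+k\,d^2(x,Tx),\qquad \forall x\in C, \tag{1.1}$$

with $k<1$. In this range a short step from $x$ towards $Tx$ does not increase the distance to any fixed point. One evaluation of $T$ therefore gives a quasinonexpansive mapping with the same fixed points.

In 2022, Chang, Wang, Zhao and Tang [6, Lemma 2.7] proved this reduction in Hadamard manifolds. Combining it with resolvents and a nested multi-step iteration, they approximated common solutions of finitely many minimization and fixed point problems. Their theorem needs $k<1$ and gives no rate.

For Lipschitz mappings, further evaluations allow larger values of $k$. In 1974, Ishikawa [11] used two evaluations to treat pseudocontractions, for which $k=1$. Values $k>1$ have been studied in Euclidean spaces under another name. With $F=I-T$ and $\rho=(k-1)/2$, inequality (1.1) is the *weak Minty condition*

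$$\langle F(x),x-p\rangle\ge-\rho\|F(x)\|^2,\qquad\forall x. \tag{1.2}$$

Let $L_F$ be a Lipschitz constant of $F$. The admissible range of $\rho L_F$ was raised from $1/8$ in Diakonikolas et al. [7] to $1/2$ in Pethick et al. [16], and to about $0.63$ in Fan et al. [8]. In 2024, Alacaoglu, Kim and Wright [1] reached every $\rho L_F<1$, also with constraints. Up to logarithms, their bound for residual $\varepsilon$ and initial distance $D$ is of order $(1-\rho L_F)^{-3}L_F^2D^2\varepsilon^{-2}$. Recently, the exact ranges of the extragradient and optimistic gradient methods with fixed steps were determined in [18].

For an $L$-Lipschitz mapping $T$ with $L>1$, the counterpart of $\rho L_F<1$ is

$$k<k_*:=\frac{L+1}{L-1}.$$

Put $\tau=k_*-k$. This article determines how many evaluations of $T$ are needed as $k$ approaches $k_*$, both for one Fejér monotone step and for solving the problem. The constants below depend only on $L$.

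**(A)** In every Hadamard manifold, $O(\tau^{-1/2})$ evaluations give a Fejér monotone step, and $O(D^2/(\tau\varepsilon^2))$ evaluations give a point with $d(x,Tx)\le\varepsilon$. No lower curvature bound is needed. The same steps solve the common solution problem of [6] for $L$-Lipschitz mappings and all $k<k_*$ (Theorems 3.1 and 3.2).

**(B)** For small $\tau$ and $\varepsilon/D$, every randomized algorithm needs $\Omega(D^2/(\tau\varepsilon^2))$ evaluations in Euclidean spaces of high dimension (Theorem 3.3).

**(C)** A deterministic Fejér monotone step with $r$ evaluations exists in all Euclidean spaces if and only if $k<k_r$, where

$$k_r=\frac{\sin r\theta_r}{\sin\theta_r},\qquad \tan\frac{\theta_r}{2}\tan\frac{r\theta_r}{2}=\frac1{k_*},\qquad 0<\theta_r<\frac{\pi}{r+1} \tag{1.3}$$

(Theorem 3.4). Here $k_1=1$ is the classical restriction, $k_2=1+1/L$, and $k_*-k_r$ is of order $r^{-2}$.

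For unconstrained weak Minty problems, these results replace the factor $(1-\rho L_F)^{-3}$ by the optimal $(1-\rho L_F)^{-1}$ and remove the logarithms. They also show that the exact range of Fejér monotone steps with $r$ evaluations is $\rho L_F<\cos\frac{\pi}{r+1}$ (Corollary 3.5).

Our inner iteration has the nested form used in [6]. The weighted summation of consecutive Lipschitz inequalities follows the analyses of Halpern's iteration by Lieder [12] and Park and Ryu [15]. The new ingredients are trigonometric weights and a displaced anchor. The lower bounds use the polynomial method and resisting oracle of Nemirovsky [14], and chains hidden by random rotations as in [5, 17]. The new difficulty there is to link many hard linear problems while losing only $O(\tau)$ in the Lipschitz and demicontractivity constants. The number $\cos\frac{\pi}{r+1}$ is familiar as the numerical radius of a nilpotent shift [9].

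## 2. Preliminaries

Let $M$ be a finite dimensional Hadamard manifold and let $C\subset M$ be nonempty, closed and geodesic convex. Write $x\oplus_s y=\exp_x(s\exp_x^{-1}y)$ for $s\in[0,1]$. Then

$$d^2(x\oplus_sy,z)\le(1-s)d^2(x,z)+s\,d^2(y,z)-s(1-s)d^2(x,y); \tag{2.1}$$

see [2]. Given a base point $v$, put

$$|x|=d(v,x),\qquad s\cdot x=v\oplus_sx,\qquad (x|y)=\tfrac12\big(|x|^2+|y|^2-d^2(x,y)\big).$$

We write $(x|y)_v$ when the base point must be shown.

**Lemma 2.1.** *For $x,y,z\in M$ and $s\in[0,1]$,*

$$(s\cdot x|y)\ge s(x|y),\qquad |(x|z)-(y|z)|\le d(x,y)\,|z|.$$

The first inequality restates (2.1). The second is the Cauchy–Schwarz inequality of CAT(0) spaces [3].

For a proper, geodesic convex, lower semicontinuous $f:C\to(-\infty,\infty]$ and $\lambda>0$, let $J^f_\lambda x$ be the minimizer of $f+\frac1{2\lambda}d^2(\cdot,x)$ on $C$.

**Lemma 2.2.** [2, 6] *The mapping $J_\lambda^f$ is nonexpansive and $Fix(J_\lambda^f)=\arg\min_Cf$. Every minimizer $p$ satisfies*

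$$d^2(J_\lambda^fx,p)\le d^2(x,p)-d^2(x,J^f_\lambda x).$$

*Moreover, $d(x,J_\lambda^fx)$ is nondecreasing in $\lambda$.*

The last assertion follows by adding the minimality inequalities for two values of $\lambda$.

**Definition 2.3.** Let $k\ge0$. A mapping $T:C\to C$ is *$k$-demicontractive* if $Fix(T)\neq\emptyset$ and (1.1) holds for every $p\in Fix(T)$. For $k=0$ it is called *quasinonexpansive*.

From now on $L>1$ is fixed. The letters $c$ and $\Gamma$ denote positive constants depending only on $L$, and may change from line to line. The phrase "for large $N$" refers to a bound depending only on $L$.

For every base point, (1.1) at a point $y$ can be written as

$$2(Ty|p)\ge2(y|p)+|Ty|^2-|y|^2-k\,d^2(y,Ty). \tag{2.2}$$

Let $T:C\to C$ be $L$-Lipschitz and take a base point $v\in C$. Let $s_0=0$ and $s_1,\dots,s_{r+1}>0$, with $s_{j-1}\le Ls_j$. The *nested iteration with anchor $v$* is

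$$G_0=v,\qquad y_j=\frac{s_{j-1}}{Ls_j}\cdot G_{j-1},\qquad G_j=Ty_j,\qquad j=1,\dots,r. \tag{2.3}$$

We use the notation

$$a_j=|G_j|,\quad Y_j=L|y_j|,\quad P_j=Y_j^2-a_j^2,\quad R_j=Y_j^2+a_j^2-2\frac{s_{j-1}}{s_j}(G_{j-1}|G_j),$$

$$h_j=1-\frac{s_{j+1}}{s_j},\qquad \omega_j=2-\frac{s_{j-1}+s_{j+1}}{s_j}.$$

**Lemma 2.4.** *For $1\le j\le r$ the following hold.*

*(i) $(Y_j-a_j)^2\le R_j\le(Y_j+a_j)^2$ and $L^2d^2(y_j,L^{-1}\cdot G_j)\le R_j$.*

*(ii) $h_jP_j-R_j+\omega_ja_j^2\ge s_j^{-2}\sum_{i=1}^{j-1}(\omega_{i+1}-\omega_i)s_i^2a_i^2$.*

*(iii) If $p$ satisfies (1.1) with $k=k_*-\tau\ge0$, then $2(G_j|p)\ge\sum_{i=1}^j\lambda_{ij}Q_i$, where*

$$\lambda_{ij}=\frac{s_i}{s_j}L^{i-j},\qquad Q_i=\tau\Big(1-\frac1L\Big)^2a_i^2+\frac{k(L-1)-1}{L^2}P_i-\frac kLR_i.$$

*Proof.* Put $\pi_j=(G_{j-1}|G_j)$. Part (i) follows from $|\pi_j|\le a_{j-1}a_j$ and Lemma 2.1.

(ii) The left side equals $\Psi_j/s_j^2$, where

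$$\Psi_j=2s_{j-1}s_j\pi_j-\frac{s_{j-1}^2s_{j+1}}{s_j}a_{j-1}^2-s_{j-1}s_ja_j^2.$$

Multiply $d^2(G_{j+1},G_j)\le L^2d^2(y_{j+1},y_j)$ by $s_js_{j+1}$ and apply Lemma 2.1 to $(y_{j+1}|y_j)$. This gives

$$s_js_{j+1}(a_{j+1}^2+a_j^2-2\pi_{j+1})\le\frac{s_j^3}{s_{j+1}}a_j^2+\frac{s_{j-1}^2s_{j+1}}{s_j}a_{j-1}^2-2s_{j-1}s_j\pi_j,$$

that is, $\Psi_{j+1}\ge\Psi_j+(\omega_{j+1}-\omega_j)s_j^2a_j^2$. Since $\Psi_1=0$, (ii) follows.

(iii) By Lemma 2.1,

$$d^2(y_j,G_j)\le\Big(1-\frac1L\Big)^2a_j^2-\frac{L-1}{L^2}P_j+\frac{R_j}L.$$

Also $a_j^2-|y_j|^2=k_*(1-1/L)^2a_j^2-P_j/L^2$. Hence (2.2) and Lemma 2.1 yield

$$2(G_j|p)\ge\frac{s_{j-1}}{Ls_j}\,2(G_{j-1}|p)+Q_j,$$

and induction completes the proof. □

We now choose the weights. Fix an integer $\ell\ge4k_*$ so large that

$$\gamma:=\frac{\ell+2}{\ell-1}\quad\text{satisfies}\quad q:=\frac{\gamma^2}L<1.$$

For a large integer $N$, put

$$s_j=j\quad(0\le j\le N+1),\qquad s_{j+1}=2\cos(1/N)\,s_j-s_{j-1}\quad(j>N). \tag{2.4}$$

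For $j\ge N$ we have $s_j=A_N\sin\frac{\bar N-j}N$, with $A_N>0$ and $0<\bar N-N<\pi N$. The values $s_N=N$ and $s_{N+1}=N+1$ show that $A_N/N\to\sqrt2$ and $\bar N/N\to1+3\pi/4$.

Let $N'=\lfloor\bar N\rfloor-\ell$. For large $N$ we have $3N\le N'\le4N$ and $s_{N'}\le2(\ell+1)$. The sequence $s_0,\dots,s_{N'+1}$ is concave, and positive after $s_0$. Moreover,

$$h_j\le\frac1\ell\quad(1\le j\le N'),\qquad h_j\ge\frac1{2(\bar N-j)}\quad(N'-N/2\le j\le N'). \tag{2.5}$$

Indeed, $h_j<0$ for $j\le N$, and concavity of the sine gives $h_j\le1/(\bar N-j)$ for $j>N$. The second bound follows from $h_j\ge\sin\frac1N\cot\frac{\bar N-j}N$ and $\bar N-j\le N$. In particular $s_j/s_{j+1}\le\gamma<L$, so (2.3) is defined with $r=N'$.

**Lemma 2.5.** *There are constants $c_1,\Gamma_0,\Gamma_1>0$, depending only on $L$, with the following property. Let $N$ be large, let $\Gamma_0/N^2\le\tau\le1/2$, and let $p$ satisfy (1.1) with $k=k_*-\tau$. Then, for every anchor, the iteration (2.3)–(2.4) satisfies*

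$$2(G_N|p)\ge c_1(P_N^++R_N)-\frac{\Gamma_1}Na_N^2, \tag{2.6}$$

$$2(G_{N'}|p)\ge c_1(P_{N'}^++R_{N'}+a_N^2)+\frac1{N^2}a_{N'}^2, \tag{2.7}$$

*where $P^+=\max\{P,0\}$.*

*Proof.* We have $\omega_j=0$ for $j\le N$, and $\omega_j=2-2\cos(1/N)\in[\frac1{2N^2},\frac1{N^2}]$ for $j>N$. Since $\tau\le1/2$, the coefficient of $P_i$ in $Q_i$ lies in $[\frac1{2L},\frac1L]$.

(1) By Lemma 2.4,

$$(Y_j-a_j)^2\le h_j(Y_j^2-a_j^2)+a_j^2/\ell^2.$$

If $Y_j>(1+1/\ell)a_j$, division by $Y_j-a_j$ gives $Y_j-a_j\le(Y_j+2a_j)/\ell$. Thus $Y_j\le\gamma a_j$ in all cases. Consequently $Q_j\ge-\Gamma a_j^2$ and $s_{j-1}a_{j-1}\le\gamma s_ja_j$. Concavity gives $s_j/s_i\le j/i\le1+j-i$ for $1\le i\le j$. Therefore

$$\lambda_{ij}a_i^2\le(1+j-i)\,q^{j-i}a_j^2. \tag{2.8}$$

(2) For $i\le N$ we have $h_i=-1/i$, so Lemma 2.4 gives $iR_i\le-P_i\le2a_i\sqrt{R_i}$. Hence

$$R_i\le4a_i^2/i^2,\qquad0\le-P_i\le4a_i^2/i,\qquad Q_i\ge-\Gamma a_i^2/i.$$

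Using Lemma 2.4(iii), (2.8) and $1/i\le(1+N-i)/N$, we get $2(G_N|p)\ge-\Gamma a_N^2/N$. Since $P_N^++R_N\le4a_N^2/N^2$, this proves (2.6) for any $c_1\le1$.

(3) For $N'-N/2\le i\le N'$, Lemma 2.4(ii) and (2.5) give

$$\widetilde P_i:=P_i+\frac{a_i^2}{N^2h_i}\ge\ell\Big(R_i+\frac{a_N^2}{2s_i^2}\Big).$$

As $\ell\ge4k_*$, it follows that

$$Q_i\ge\tau\Big(1-\frac1L\Big)^2a_i^2+\frac{\widetilde P_i}{4L}-\frac{2(\bar N-i)}{N^2}a_i^2.$$

Insert this in Lemma 2.4(iii), keeping the two nonnegative terms only for $i=N'$. For $i<N'-N/2$ use $Q_i\ge-\Gamma a_i^2$. By (2.8), all the negative terms together are at least $-\Gamma a_{N'}^2/N^2$. Thus

$$2(G_{N'}|p)\ge\Big(\tau\Big(1-\frac1L\Big)^2-\frac\Gamma{N^2}\Big)a_{N'}^2+\frac{\widetilde P_{N'}}{4L}.$$

Finally, $\widetilde P_{N'}$ dominates each of $P_{N'}^+$, $R_{N'}$ and $a_N^2/(8(\ell+1)^2)$. Taking $\Gamma_0$ large and $c_1$ small proves (2.7). □

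The next two lemmas serve the lower bound.

**Lemma 2.6.** *For each integer $N\ge2$ there are a Euclidean space $H$, a linear operator $A$ on $H$ and a unit vector $e\in H$ such that, with $\Lambda=I-A$ and $h=\Lambda^*e$, the following hold.*

*(i) $\|z\|^2-\|Az\|^2=\|Az\|^2-\langle Az,z\rangle=\frac13\|\Lambda z\|^2$ for all $z$.*

*(ii) $\frac12\|z\|\le\|Az\|\le\|z\|$ and $\frac1{2N}\|z\|^2\le\|\Lambda z\|^2\le\frac94\|z\|^2$ for all $z$.*

*(iii) $\|\Lambda(x-h)\|\ge\frac12$ for all $x\in H_{N-2}$, where $H_j=\operatorname{span}\{Ah,\dots,A^jh\}$ and $H_0=\{0\}$.*

*Proof.* Put $\vartheta=N^{-1/2}$ and $\Sigma=\{e^{i\phi}:\vartheta\le|\phi|\le\pi\}$. Let $f$ be a complex polynomial of degree at most $N$ with $|f|\le1$ on $\Sigma$.

The function $|f(e^{i\phi})|^2+|f(e^{-i\phi})|^2$ is a polynomial of degree at most $2N$ in $\cos(\phi/2)$. It is bounded by $2$ when $|\cos(\phi/2)|\le\cos(\vartheta/2)$. By the extremal property of Chebyshev polynomials, on the whole unit circle

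$$|f|^2\le2\big(\sec\tfrac\vartheta2+\tan\tfrac\vartheta2\big)^{2N}\le2\exp(2N\vartheta).$$

The Poisson kernel of the point $-1/3$ is at most $1$ for $|\phi|\le\vartheta$. Since $\log|f|$ is subharmonic,

$$\log|f(-1/3)|\le\frac\vartheta\pi\Big(N\vartheta+\frac{\log2}2\Big)<\log2.$$

By the bipolar theorem and Carathéodory's theorem, there are finitely many points $\zeta_l\in\Sigma$ and numbers $\mu_l\in\mathbb C$ such that

$$\sum_l|\mu_l|\le2,\qquad f(-1/3)=\sum_l\mu_lf(\zeta_l)\quad\text{whenever }\deg f\le N.$$

Let $H$ be the complex coordinate space indexed by $l$, regarded as a real Euclidean space. Let $A$ be diagonal with entries $\alpha_l=(1+3\zeta_l)/4$, and let $e_l=(|\mu_l|/\sum_i|\mu_i|)^{1/2}$. Parts (i) and (ii) follow from

$$1-|\alpha_l|^2=|\alpha_l|^2-\operatorname{Re}\alpha_l=\tfrac13|1-\alpha_l|^2=\tfrac38(1-\operatorname{Re}\zeta_l).$$

If $x\in H_{N-2}$, then $h-x=g(A)h$ with $g(0)=1$ and $\deg g\le N-2$. Hence

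$$\|\Lambda(x-h)\|\ge\sum_le_l^2\,|1-\alpha_l|^2|g(\alpha_l)|\ge\frac12\Big|\sum_l\mu_l(1-\alpha_l)^2g(\alpha_l)\Big|=\frac12.\qquad\square$$

**Lemma 2.7.** *For integers $N,m\ge2$ there are a Euclidean space $E$, subspaces $\{0\}=E_0\subset E_1\subset\dots\subset E_{mN}=E$ and a nonexpansive mapping $\Phi:E\to E$ with the following properties.*

*(i) $\Phi$ has a unique zero $\xi^*$, and $\|\xi^*\|\le13\sqrt m$.*

*(ii) $\langle\Phi(\xi),\xi-\xi^*\rangle\le(1-\frac1{12N})\|\Phi(\xi)\|^2$ for all $\xi$.*

*(iii) $\Phi(E_j)\subset E_{j+1}$ for $j<mN$, and $\|\Phi\|\ge\frac1{24}$ on $E_{(m-1)N}$.*

*Proof.* Let $E=(\mathbb R\times H)^m$, with points $\xi=(t_i,x_i)_{i=1}^m$. Put

$$\chi_i=\min\{1,t_i^+/6\},\qquad z_i=x_i-\chi_ih,$$

$$g_1=\tfrac12,\qquad g_{i+1}=\big(\tfrac12-\|\Lambda(x_i-h)\|\big)^+,$$

and define

$$\Phi(\xi)=(\psi_i,Az_i)_{i=1}^m,\qquad\psi_i=\tfrac16\min\{12-t_i,\ \|\Lambda z_i\|+g_i\}.$$

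Let $\Delta$ denote the difference between the values at two points. We have

$$\|\Delta z_i\|^2\le\|\Delta x_i\|^2-2\Delta\chi_i\langle\Lambda\Delta z_i,e\rangle\le\|\Delta x_i\|^2+\tfrac16\|\Lambda\Delta z_i\|^2+\tfrac16|\Delta t_i|^2.$$

By Lemma 2.6(i),

$$\|A\Delta z_i\|^2\le\|\Delta x_i\|^2-\tfrac16\|\Lambda\Delta z_i\|^2+\tfrac16|\Delta t_i|^2.$$

Also $|\Delta g_{i+1}|\le\|\Lambda\Delta z_i\|+\frac38|\Delta t_i|$, so

$$36\sum_i|\Delta\psi_i|^2\le\sum_i\big(|\Delta t_i|^2+2\|\Lambda\Delta z_i\|^2+2|\Delta g_i|^2\big)\le\sum_i\big(6\|\Lambda\Delta z_i\|^2+2|\Delta t_i|^2\big).$$

These two estimates show that $\Phi$ is nonexpansive.

(i) At a zero all $z_i$ vanish. If $g_i=\frac12$, then $\psi_i=0$ forces $t_i=12$, hence $x_i=h$ and $g_{i+1}=\frac12$. So the only zero is $\xi^*=(12,h)_{i=1}^m$, and $\|h\|\le\frac32$.

(ii) Put $b=\|\Lambda z_i\|$. Since $x_i-h=z_i-(1-\chi_i)h$ and $|\langle Az_i,h\rangle|\le b$, Lemma 2.6 bounds the contribution of block $i$ to $\langle\Phi(\xi),\xi-\xi^*\rangle$ by

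$$\Big(1-\frac1{12N}\Big)\|Az_i\|^2-\frac{b^2}6+(1-\chi_i)b-\psi_i(12-t_i).$$

We always have $\psi_i(12-t_i)\ge0$. If $t_i\ge6$, then $\chi_i=1$. If $t_i<6$, then $\psi_i(12-t_i)\ge\min\{6,b\}\ge b-b^2/6$. In both cases the last three terms have a nonpositive sum.

(iii) Let $E_{iN}$ consist of the first $i$ blocks. For $0\le j\le N-2$, obtain $E_{iN+1+j}$ by adding the subspace $\mathbb R\times H_j$ of block $i+1$. By Lemma 2.6(iii), $g_{i+1}=0$ whenever $x_i\in H_{N-2}$. Together with $A(H_j+\mathbb Rh)\subset H_{j+1}$, this gives the inclusions.

Suppose that $\|\Phi(\xi)\|<\frac1{24}$. Then $\|\Lambda z_i\|\le3\|Az_i\|<\frac18$ for all $i$. If $g_i\ge\frac14$, then $\psi_i<\frac1{24}$ forces $t_i>11$. Hence $z_i=x_i-h$ and $g_{i+1}\ge\frac14$. By induction $t_m>11$, so $\xi\notin E_{(m-1)N}$. □

## 3. Main Results

In this section $M$ and $C$ are as above, $L>1$, $k\ge0$, and $\tau=k_*-k$. We begin with the reduction to a quasinonexpansive mapping.

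**Theorem 3.1.** *Let $k<k_*$ and let $T:C\to C$ be $L$-Lipschitz. There is a mapping $K:C\to C$, computed from at most $\Gamma\tau^{-1/2}$ evaluations of $T$ by geodesic combinations with weights depending only on $k$ and $L$, such that*

$$d^2(Ku,p)\le d^2(u,p)-d^2(u,Ku)-c\sqrt\tau\,d^2(u,Tu) \tag{3.1}$$

*for all $u\in C$ and all $p$ satisfying (1.1). The constants $c,\Gamma>0$ depend only on $L$. If $T$ is $k$-demicontractive, then $K$ is quasinonexpansive and $Fix(K)=Fix(T)$.*

*Proof.* Increasing $k$ if necessary, we may assume $\tau\le1/2$. Since originally $\tau\le k_*$, this changes only the constants. Take a large integer $N$ with $\sqrt{\Gamma_0/\tau}\le N\le\Gamma\tau^{-1/2}$. Put

$$\eta=\min\Big\{\frac12,\frac{L-1}{12}\Big\},\qquad\beta=\frac{1-\eta}L,\qquad t=\min\Big\{\frac1{10},\frac\beta2,\frac{c_1\eta^2}8\Big\}.$$

Fix $\alpha\in(0,1)$ with $2\alpha^2+\alpha(\Gamma_1+1)\le c_1/4$. Given $u\in C$, define

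$$\begin{cases}(a)\ \ B_0=u,\quad B_i=T(u\oplus_\beta B_{i-1}),\quad B=B_N,\quad v=u\oplus_tB;\\(b)\ \ G_1,\dots,G_{N'}\text{ by (2.3)–(2.4) with anchor }v;\\(c)\ \ z_1=u\oplus_{\alpha/N}G_N,\quad z_2=u\oplus_{1/(4N^2)}G_{N'};\\(d)\ \ Ku=u\oplus_{1/2}(z_1\oplus_{1/2}z_2).\end{cases}$$

This uses at most $5N$ evaluations, and $Tu=u$ implies $Ku=u$. It remains to prove (3.1). Put $\delta=d(u,B)$.

(I) *For large $N$,*

$$d(u,Tu)\le3\delta,\qquad d^2(v,p)\le d^2(u,p)+t^2\delta^2+\tfrac t4\delta^2. \tag{3.2}$$

In this step the base point is $u$. The mapping $z\mapsto T(\beta\cdot z)$ is a $(1-\eta)$-contraction, so $d(B_i,B_{i+1})\le(1-\eta)^id(u,Tu)$. Hence

$$d(u,Tu)\le d(u,B_N)+d(B_N,B_{N+1})+d(B_{N+1},B_1)\le2\delta+(1-\eta)^Nd(u,Tu).$$

This proves the first inequality. It also gives $d(B_i,B)\le3\eta^{-1}(1-\eta)^i\delta$ for $i\le N$.

By (2.2) and Lemma 2.1,

$$2(B_i|p)\ge2\beta(B_{i-1}|p)+|B_i|^2-\beta^2|B_{i-1}|^2-k_*d^2(\beta\cdot B_{i-1},B_i).$$

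Replacing $B_{i-1}$ and $B_i$ by $B$ changes the sum of the last three terms by at most $\Gamma(1-\eta)^i\delta^2$. After this replacement the sum is

$$\big(1-\beta^2-k_*(1-\beta)^2\big)\delta^2=-(1-\beta)\frac{2\eta}{L-1}\delta^2\ge-\frac{1-\beta}6\delta^2.$$

Since $\beta\le1-\eta$, induction gives

$$2(B|p)\ge-\big(\tfrac16+\Gamma N(1-\eta)^N\big)\delta^2\ge-\delta^2/4.$$

Lemma 2.1 now gives the second inequality in (3.2).

(II) *For large $N$ and $j\in\{N,N'\}$,*

$$2(G_j|B)_v\ge\frac{\delta^2}2-\frac4{\eta^2}(P_j^++R_j)-\frac{a_j^2}{N^2}. \tag{3.3}$$

In this step the base point is $v$, and we omit the index $j$. The point $w=u\oplus_\beta B$ equals $\mu\cdot B$, where $\mu=(\beta-t)/(1-t)$ and $0<L\mu\le1-\eta$. Put $e=d(B,Tw)$, so that $e\le3(1-\eta)^N\delta$.

Lemmas 2.1 and 2.4(i) give $L(y|B)\ge(G|B)-\sqrt R\,|B|$. Therefore

$$d^2(G,Tw)\le L^2d^2(y,w)\le Y^2+L^2\mu^2|B|^2-2L\mu(G|B)+2\sqrt R\,|B|.$$

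Lemma 2.1 also gives

$$d^2(G,Tw)\ge a^2+|B|^2-2(G|B)-2e(a+|B|).$$

Compare these inequalities and divide by $1-L\mu\ge\eta$. We obtain

$$2(G|B)\ge|B|^2-\eta^{-1}\big(P^++2\sqrt R\,|B|+2e(a+|B|)\big).$$

Now $2\eta^{-1}\sqrt R\,|B|\le|B|^2/4+4R/\eta^2$ and $0.9\delta\le|B|\le\delta$. For large $N$ we also have $e\le\eta\delta/(100N)$. These bounds imply (3.3).

(III) *The estimates of Lemma 2.5 pass from $v$ to $u$ with a gain:*

$$2(G_N|p)_u\ge\frac t4\delta^2-\frac{\Gamma_1+1}Na_N^2,\qquad2(G_{N'}|p)_u\ge\frac t4\delta^2+c_1a_N^2+\frac{a_{N'}^2}{2N^2}. \tag{3.4}$$

Here $a_j$ still means $d(v,G_j)$. Inequality (2.1), applied to $v=u\oplus_tB$, gives

$$d^2(u,G_j)-a_j^2\ge\frac{2t}{1-t}(G_j|B)_v+t^2\delta^2.$$

Together with (3.2) and (3.3), this yields

$$\begin{aligned}2(G_j|p)_u&=2(G_j|p)_v+\big(d^2(u,G_j)-a_j^2\big)+\big(d^2(u,p)-d^2(v,p)\big)\\&\ge2(G_j|p)_v+\frac t4\delta^2-\frac{8t}{\eta^2}(P_j^++R_j)-\frac{2t}{N^2}a_j^2.\end{aligned}$$

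Now (3.4) follows from (2.6), (2.7) and the choice of $t$.

(IV) *Proof of (3.1).* For $s\in[0,1]$, Lemma 2.1 gives

$$d^2(u\oplus_sG_j,p)\le d^2(u,p)+2s^2(a_j^2+\delta^2)-2s(G_j|p)_u.$$

For large $N$, (3.4) and the choice of $\alpha$ therefore imply

$$d^2(z_1,p)\le d^2(u,p)+\frac{c_1a_N^2}{4N^2}-\frac{\alpha t}{8N}\delta^2,\qquad d^2(z_2,p)\le d^2(u,p)-\frac{c_1a_N^2}{4N^2}.$$

The terms in $a_N^2$ cancel when we average. Two applications of (2.1) give

$$d^2(Ku,p)\le d^2(u,p)-d^2(u,Ku)-\frac{\alpha t}{32N}\delta^2.$$

Since $d(u,Tu)\le3\delta$ and $N\le\Gamma\tau^{-1/2}$, this proves (3.1). □

We next treat the common solution problem of [6].

**Theorem 3.2.** *Let $f_1,\dots,f_m:C\to(-\infty,\infty]$ be proper, geodesic convex and lower semicontinuous. Let $T_1,\dots,T_m:C\to C$ be $L$-Lipschitz and $k$-demicontractive with $k<k_*$, and let $K_i$ be obtained from $T_i$ by Theorem 3.1. Suppose that*

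$$\Omega=\bigcap_{i=1}^m\big(\arg\min_Cf_i\cap Fix(T_i)\big)\ne\emptyset.$$

*For $x_0\in C$ and $\lambda_n\ge\lambda>0$, define*

$$x_{n+1}=K_m\cdots K_1J_{\lambda_n}^{f_m}\cdots J_{\lambda_n}^{f_1}x_n.$$

*Then $\{x_n\}$ is Fejér monotone with respect to $\Omega$ and converges to a point of $\Omega$. With $D=d(x_0,\Omega)$,*

$$\sum_{n=0}^\infty\max_i\big\{d^2(x_n,T_ix_n),\ d^2(x_n,J_\lambda^{f_i}x_n)\big\}\le\Gamma\,(m+\tau^{-1/2})D^2. \tag{3.5}$$

*In particular, a point at which all these distances are at most $\varepsilon$ is reached after at most $\Gamma(m\tau^{-1/2}+\tau^{-1})D^2/\varepsilon^2$ evaluations of each $T_i$. For one mapping the bound is $\Gamma D^2/(\tau\varepsilon^2)$.*

*Proof.* Fix $p\in\Omega$ and put $\Delta_n=d^2(x_n,p)-d^2(x_{n+1},p)$. Let $z_0=x_n,z_1,\dots,z_{2m}=x_{n+1}$ be the successive points of iteration $n$. By Lemma 2.2 and (3.1),

$$\sum_{j=1}^{2m}d^2(z_{j-1},z_j)+c\sqrt\tau\sum_{i=1}^md^2(z_{m+i-1},T_iz_{m+i-1})\le\Delta_n.$$

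Thus $\Delta_n\ge0$, which is Fejér monotonicity, and $d(x_n,z_j)\le\sqrt{2m\Delta_n}$. It follows that

$$d(x_n,T_ix_n)\le(1+L)\sqrt{2m\Delta_n}+\Big(\frac{\Delta_n}{c\sqrt\tau}\Big)^{1/2},$$

$$d(x_n,J_\lambda^{f_i}x_n)\le d(x_n,J_{\lambda_n}^{f_i}x_n)\le2\sqrt{2m\Delta_n}.$$

Summing the squares and minimizing over $p$ gives (3.5). Each iteration evaluates each $T_i$ at most $\Gamma\tau^{-1/2}$ times, which gives the count.

The bounded sequence $\{x_n\}$ has a cluster point. By (3.5) and continuity, this point lies in $\Omega$. Fejér monotonicity then forces the whole sequence to converge to it. □

The next theorem shows that the order $D^2/(\tau\varepsilon^2)$ is the best possible dimension-free bound. An algorithm may know $k,L,D,\varepsilon$, use random choices, and evaluate $T$ at arbitrary points chosen adaptively.

**Theorem 3.3.** *Let $0<\tau\le\frac1{48(L-1)}$ and $0<\varepsilon\le10^{-4}(L-1)D$. The following holds in every sufficiently large dimension $n$. For each randomized algorithm making at most*

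$$10^{-10}\,\frac{(L-1)D^2}{\tau\varepsilon^2} \tag{3.6}$$

*evaluations, there is a $k$-demicontractive $T:\mathbb R^n\to\mathbb R^n$ with $d(0,Fix(T))\le D$ for which the output $x$ satisfies $\|x-Tx\|>\varepsilon$ with probability greater than $1/2$. Moreover, $I-T$ is $(L-1)$-Lipschitz, so $T$ is $L$-Lipschitz.*

*Proof.* Put

$$s=\frac{400\varepsilon}{L-1},\qquad m=\Big\lfloor\frac{D^2}{169s^2}\Big\rfloor,\qquad N=\Big\lfloor\frac1{24(L-1)\tau}\Big\rfloor,\qquad\kappa=\frac1{96N}.$$

Then $m\ge3$ and $N\ge2$. The number $Q=(m-1)N$ is at least $\frac{D^2}{3\cdot169s^2}\cdot\frac1{48(L-1)\tau}$, which exceeds (3.6).

Take $\Phi$ from Lemma 2.7. Identify $E$ with $\mathbb R^{n_0}$ so that every $E_j$ is a coordinate subspace. Let $\Pi_j$ be the projection onto $E_j$.

(I) *Construction of $T$.* Let $W:\mathbb R^{n_0}\to\mathbb R^n$ be a linear isometry. Let $\mathcal B\subset\mathbb R^n$ be the closed ball about $0$ of radius $2\|\xi^*\|$, and let $P_{\mathcal B}$ be the projection onto it. For $\varrho\ge0$, let $S_\varrho$ replace each coordinate $t$ of a vector by $\operatorname{sign}(t)(|t|-\varrho)^+$. Put $\sigma=\kappa/(4\sqrt{n_0})$. For $x\in\mathbb R^n$, define

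$$\xi=W^*x,\qquad\nu(x)=\kappa(P_{\mathcal B}x-x),\qquad b=\|\nu(x)\|,$$

$$\varrho(x)=\sigma\big(b+\min\{\tfrac1{48},\|\Phi(\xi)\|+b\}\big),\qquad\xi'=S_{\varrho(x)}\xi,\qquad a=\|\Phi(\xi')\|,$$

$$\Phi_W(x)=W\Phi(\xi')+\nu(x).$$

The function $\varrho$ is $2\sigma$-Lipschitz, so $x\mapsto\xi'$ is $(1+\kappa/2)$-Lipschitz. Hence $\Phi_W$ is $(1+2\kappa)$-Lipschitz. Also

$$\|\xi-\xi'\|\le\sqrt{n_0}\,\varrho(x)\le\tfrac\kappa2\big(a+b+\|\xi-\xi'\|\big),$$

so $\|\xi-\xi'\|\le\kappa(a+b)$. By Lemma 2.7(ii),

$$\langle\Phi(\xi'),\xi-\xi^*\rangle\le(1-7\kappa)a^2+\kappa ab. \tag{3.7}$$

Let $Z=\{p\in\mathcal B:W^*p=\xi^*\}$. This set contains $W\xi^*$, and $\Phi_W$ vanishes on it. For $p\in Z$ we have $\langle\nu(x),x-p\rangle\le-b^2/\kappa$. Using (3.7), $2ab\le\kappa a^2+b^2/\kappa$ and $\|\Phi_W(x)\|\ge|a-b|$, we get

$$\langle\Phi_W(x),x-p\rangle\le(1-4\kappa)\|\Phi_W(x)\|^2-2\kappa a^2. \tag{3.8}$$

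If $\Phi_W(x)=0$, then $a=0$ by (3.8). Hence $b=0$, $\xi=\xi'=\xi^*$ and $x\in Z$.

Define

$$Tx=x+\frac{L-1}{1+2\kappa}\,s\,\Phi_W(x/s).$$

Then $I-T$ is $(L-1)$-Lipschitz, $Fix(T)=sZ$, and $d(0,sZ)\le13s\sqrt m\le D$. By (3.8), $T$ is demicontractive with constant

$$1+\frac{2(1-4\kappa)(1+2\kappa)}{L-1}\le k_*-\frac{4\kappa}{L-1}\le k.$$

After rescaling, it suffices to show that $Q$ evaluations of $\Phi_W$ are unlikely to produce a point with $\|\Phi_W(x)\|<1/192$.

(II) *Points that reveal only one new subspace.* Put $\bar\varrho(x)=\sigma(b+\frac1{48})$, which does not depend on $W$. For $j\le Q$, call $x$ *$j$-confined* if all coordinates of $W^*x$ outside $E_j$ have modulus at most $\bar\varrho(x)$.

For such a point $d(\xi,E_j)\le b+\frac1{48}$. Lemma 2.7(iii) then gives $\|\Phi(\xi)\|+b\ge\frac1{48}$. Thus $\varrho(x)=\bar\varrho(x)$, $\xi'\in E_j$, $a\ge\frac1{24}$, and

$$\Phi_W(x)=W\Phi\big(S_{\bar\varrho(x)}\Pi_jW^*x\big)+\nu(x). \tag{3.9}$$

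The right side depends on $W$ only through its restriction to $E_{j+1}$.

We claim that $\|\Phi_W(x)\|\ge1/192$ at such a point. This is clear if $b\le a/2$. Otherwise $b>1/48$, and $R:=\|x\|-\|\xi^*\|$ satisfies $R\ge b/\kappa$ and $\|x-W\xi^*\|\le3R$. By (3.7),

$$\langle\Phi_W(x),x-W\xi^*\rangle\le5b^2-bR\le-\tfrac34bR.$$

Hence $\|\Phi_W(x)\|\ge b/4$, which proves the claim.

(III) *Random choice of $W$.* Choose $W$ uniformly among linear isometries, independently of the algorithm's random seed. We may assume that there are exactly $Q$ queries $x_0,\dots,x_{Q-1}$, followed by the output $x_Q$.

Consider an auxiliary run in which $x_j$ is answered by the right side of (3.9). In this run $x_j$ depends only on the seed and on $W|_{E_j}$. Conditionally on these data, each remaining column $w$ of $W$ is uniform on the unit sphere of a subspace of dimension at least $n-n_0$. Therefore

$$\mathbb P\big(|\langle w,x_j\rangle|>\bar\varrho(x_j)\big)\le\frac1{n-n_0}\sup_x\frac{\|x\|^2}{\bar\varrho(x)^2}.$$

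The supremum is finite and independent of $n$, because $\|x\|\le2\|\xi^*\|+b/\kappa$.

For large $n$, a union bound shows that, with probability greater than $1/2$, every $x_j$ is $j$-confined. On this event the true run agrees with the auxiliary run, and $\|\Phi_W(x_Q)\|\ge1/192$. By averaging, some fixed $W$ gives failure probability greater than $1/2$. □

We turn to the cost of a single step. A *Fejér step of depth $r$* for a class of self-mappings of $\mathbb R^n$ is a deterministic rule of the following kind. Given $u$, it evaluates $T$ at no more than $r$ adaptively chosen points and returns a point $Ku$. For every $T$ in the class, $K$ must be quasinonexpansive with $Fix(K)=Fix(T)$.

**Theorem 3.4.** *Let $r\ge1$ and let $k_r$ be given by (1.3). The $L$-Lipschitz, $k$-demicontractive self-mappings of $\mathbb R^n$ admit a Fejér step of depth $r$ if $k<k_r$. They admit none if $k\ge k_r$ and $n\ge2r+2$. Moreover,*

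$$k_*-k_r\sim\frac{\pi^2L(L+1)}{(L-1)^3\,r^2}\qquad(r\to\infty).$$

*In particular, the order $\tau^{-1/2}$ in Theorem 3.1 cannot be lowered uniformly in the dimension.*

*Proof.* The function

$$\varphi(\theta)=\frac{\cos\frac{(r-1)\theta}2}{\cos\frac{(r+1)\theta}2}=\frac{\sin r\theta+\sin\theta}{\sin(r+1)\theta}=\frac{1+\tan\frac\theta2\tan\frac{r\theta}2}{1-\tan\frac\theta2\tan\frac{r\theta}2}$$

increases strictly from $1$ to $\infty$ on $(0,\frac\pi{r+1})$, and $\varphi(\theta_r)=L$. For $z=e^{i\theta_r}$ this equation reads $z^r=(z-L)/(Lz-1)$. Taking imaginary parts gives

$$k_r=\frac{L^2-1}{L^2+1-2L\cos\theta_r}. \tag{3.10}$$

By (1.3), $r\theta_r\to\pi$, and the asymptotic formula follows.

(I) *Existence for $k<k_r$.* Place the origin at $u$. Run (2.3) with $v=u$ and $s_j=\sin j\theta$, where $\theta$ is slightly smaller than $\theta_r$. This is allowed because $s_j/s_{j+1}\le s_r/s_{r+1}<\varphi(\theta)<L$.

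All $\omega_j$ are equal. With $y=y_r$ and $G=Ty$, Lemma 2.4(ii) becomes

$$s_{r+1}L^2\|y\|^2-2s_rL\langle y,G\rangle+s_{r-1}\|G\|^2\le0.$$

Since $s_{r-1}s_{r+1}=s_r^2-s_1^2$, the point $y$ lies in the closed ball with diameter $[\mu_-G,\mu_+G]$, where

$$\mu_\pm=\frac{s_r\pm s_1}{Ls_{r+1}}.$$

At $\theta=\theta_r$ we have $\mu_+=1$ and $\mu_-=\frac{k_r-1}{k_r+1}$. We can therefore fix $\theta<\theta_r$ so that $\frac{k-1}{k+1}<\mu_-<\mu_+<1$.

Suppose that $Tu\ne u$. Then $G\ne0$, since $G=0$ would force $y=0$. So $y$ lies in the open ball with diameter $[\frac{k-1}{k+1}G,G]$, which means that

$$Q:=\|G\|^2-\|y\|^2-k\|G-y\|^2>0.$$

By (2.2), the half-space $\{p:2\langle G-y,p\rangle\ge Q\}$ contains $Fix(T)$. It does not contain $u$. Let $Ku$ be the projection of $u$ onto it, and put $Ku=u$ when $Tu=u$. This is a Fejér step of depth $r$.

(II) *Nonexistence for $k\ge k_r$.* Take an orthonormal basis $e_0,g_1,\dots,g_r$ of $\mathbb R^{r+1}$. Define

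$$e_j=\frac{e_{j-1}-\sqrt{L^2-1}\,g_j}L,\qquad j=1,\dots,r,$$

so that $\langle e_i,e_j\rangle=L^{-|i-j|}$. Define a linear operator $V$ by

$$Ve_j=e_{j+1}\quad(j<r),\qquad Ve_r=\frac{e_r}L-\Big(e_0-\frac{e_1}L\Big).$$

The vector $e_0-e_1/L$ is orthogonal to $e_1,\dots,e_r$ and has squared norm $1-L^{-2}$. Hence $V$ preserves the Gram matrix and is orthogonal.

Its characteristic polynomial is $z^{r+1}+1-(z^r+z)/L$. Every eigenvalue $e^{i\phi}$ with $|\phi|\le\pi$ thus satisfies $L\cos\frac{(r+1)\phi}2=\cos\frac{(r-1)\phi}2$, and so $|\phi|\ge\theta_r$. By (3.10),

$$k_r\|z-LVz\|^2\ge(L^2-1)\|z\|^2,\qquad\forall z.$$

Consequently

$$T_0x=e_0+LV(x-e_0)=\sqrt{L^2-1}\,g_1+LVx$$

is $L$-Lipschitz and $k_r$-demicontractive, with unique fixed point $e_0$. For any linear isometry $W:\mathbb R^{r+1}\to\mathbb R^n$, the mapping $T=WT_0W^*$ has the same properties, with fixed point $p=We_0$.

Run a proposed rule at $u=0$; we may assume that it makes exactly $r$ queries. At its $j$th query $x_j$, choose $Wg_j$ orthogonal to $x_1,\dots,x_j$ and to the columns already chosen. After the output, choose $p$ orthogonal to all queries, all earlier columns and $K0$. This is possible because $n\ge2r+2$.

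Then $W^*x_j\in\operatorname{span}\{g_1,\dots,g_{j-1}\}$. Since $Vg_i=g_{i+1}$ for $i<r$, the answer $Tx_j$ is determined by $Wg_1,\dots,Wg_j$. The construction is therefore consistent. Now

$$\|K0-p\|^2=\|K0\|^2+\|p\|^2.$$

Quasinonexpansiveness forces $K0=0$, although $T0\neq0$. □

**Corollary 3.5.** *Let $\rho\ge0$ and $L_F>0$. Consider $L_F$-Lipschitz mappings $F:\mathbb R^n\to\mathbb R^n$.*

*(i) Suppose that $\rho L_F<1$ and that (1.2) holds at some zero within distance $D$ of the starting point. Then a point with $\|F(x)\|\le\varepsilon$ is reached after*

$$O\Big(\frac{L_F^2D^2}{(1-\rho L_F)\,\varepsilon^2}\Big)$$

*evaluations, with an absolute constant.*

*(ii) If $0<1-\rho L_F\le1/96$, $\varepsilon\le10^{-4}L_FD$ and $n$ is sufficiently large, this order is necessary for every randomized algorithm that succeeds with probability at least $1/2$ on all such problems.*

*(iii) Consider the class of those $F$ that have a zero and satisfy (1.2) at every zero. The mappings $I-F$ admit a Fejér step of depth $r$ in every dimension if and only if $\rho L_F<\cos\frac\pi{r+1}$.*

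*Proof.* By scaling, assume $L_F=1$. The mapping $T=I-(L-1)F$ is $L$-Lipschitz, and (1.2) is (1.1) with $k=1+2\rho/(L-1)$. For $L=2$ we have $\tau=2(1-\rho)$. Summing (3.1) along the iterates of $K$ proves (i), and Theorem 3.3 proves (ii).

As $L\to\infty$, we have $\theta_r\to\frac\pi{r+1}$. By (3.10), $(L-1)(k_r-1)/2\to\cos\frac\pi{r+1}$. Theorem 3.4 with large $L$ therefore gives existence in (iii).

Conversely, take an orthonormal basis $e_0,\dots,e_r$ and put $Ve_j=e_{j+1}$ for $j<r$ and $Ve_r=-e_0$. Since $V^{r+1}=-I$, the mapping $F_0(x)=-V(x-e_0)$ satisfies (1.2) with $\rho=\cos\frac\pi{r+1}$. The argument in step (II) of Theorem 3.4 applies to $WF_0W^*$, with $g_j=e_j$. □

**Remark 3.6.** The condition $k<k_*$ in Theorem 3.1 is needed in every Hadamard manifold of dimension at least two. Let $b$ be a Busemann function, and let $\gamma_x$ be the unit speed ray from $x$ towards its centre; see [4, Chapter II.8]. For a nonempty closed set $Z\subset\{b=0\}$, put

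$$Tx=\gamma_x\big((L-1)d(x,Z)\big).$$

Then $Fix(T)=Z$. The mapping $T$ is $L$-Lipschitz because $d(\gamma_x(s),\gamma_y(s))\le d(x,y)$.

For $p\in Z$, the function $d^2(\gamma_x(s),p)-s^2$ is convex in $s$, with limiting slope $-2b(x)\le2d(x,Z)$. Hence

$$d^2(\gamma_x(s),p)\le d^2(x,p)+s^2+2s\,d(x,Z),$$

and $T$ is $k_*$-demicontractive. If $Z$ consists of two points, it is not convex, so it is not the fixed point set of any quasinonexpansive mapping of $M$.

## 4. Conclusion

For $L$-Lipschitz mappings, the classical restriction $k<1$ marks exactly what one evaluation per step can achieve. In Euclidean spaces of high dimension, $r$ evaluations reach exactly the range $k<k_r$. In every Hadamard manifold, $O(\tau^{-1/2})$ evaluations give a Fejér monotone step and $O(D^2/(\tau\varepsilon^2))$ evaluations give residual $\varepsilon$. For fixed $L$ and small $\tau$ and $\varepsilon/D$, both orders are optimal among dimension-free bounds. We have not optimized the dependence on $L$, and we do not know whether the exact values $k_r$ are attainable in every curved Hadamard manifold.
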